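# Satisficing from a Bellman Inequality: Which Function Classes Give Bounded Regret in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that wants average reward $\sigma$ along a single trajectory of an unknown, countable Markov decision process (MDP) with rewards in $[0,1]$. It knows a class of action-value functions with range $[0,H]$. The only assumption on the dynamics is that some member satisfies the Bellman *inequality* at a level $\sigma+\Delta$ with $\Delta>0$. We give an algorithm whose expected reward shortfall, summed over all policies it ever uses, is $\tilde O(Hk(d+1)/\Delta)$. Here $k$ is a scale-sensitive tropical rank of the class and $d$ is its sequential fat-shattering dimension, both at a scale proportional to $\Delta$. The bound involves no horizon, number of states or actions, diameter, or covering number.

Conversely, every suitably normalized class forces regret $\Omega(H\max\{k-1,d\}/\Delta)$ for small $\Delta$, in the worst case over feature maps and known additive baselines, with $k$ and $d$ taken at a constant multiple of that scale. In this worst-case sense, regret is bounded for every margin if and only if both parameters are finite at every scale. We also treat unknown margins and unattainable levels. The algorithms are not computationally efficient.

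**Key words:** reinforcement learning, satisficing, function approximation, regret, tropical rank

## 1. Introduction

The tasks for which one settles for good enough behavior are usually much too large to be solved state by state. Hajiabolhassan and Ortner [13] showed that a learner who only wants average reward $\sigma$ can have constant regret in any finite communicating MDP whose optimal average reward exceeds $\sigma$. Their algorithm samples every state-action pair, and its regret grows with the size and the diameter of the MDP. In large problems a learner has to generalize instead, typically through a class of value functions.

Here satisficing has a structural advantage. Optimality is expressed by the Bellman equation, whereas a solution of the Bellman inequality already proves that a level can be reached. Such a *certificate* need not resemble the optimal value function. Moreover, shifts and pointwise maxima of certificates are again certificates. We therefore ask for which function classes it is enough to know that the class contains a certificate, when nothing else is known about the MDP.

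The answer is given by two parameters of the class. The *tropical rank* $k$ counts how many members can be shifted so that each stands out above the others somewhere. The *sequential dimension* $d$ is the usual complexity measure of online regression. If the certified level exceeds $\sigma$ by a small margin $\Delta$, and we take the worst case over feature maps and known baselines, the minimax regret $\mathcal R$ satisfies

$$\frac H\Delta\max\{k-1,d\}\ \lesssim\ \mathcal R\ \lesssim\ \frac H\Delta\,k(d+1)\log\frac{100kH}{\Delta}.$$

The parameters are taken at scale $16\Delta$ on the left and $\Delta/32$ on the right. Some classes attain the upper bound up to logarithmic factors. To our knowledge, this is the first necessary and sufficient condition for bounded satisficing regret in MDPs with function approximation. It covers classes of infinite metric entropy and needs no Bellman completeness, low-rank dynamics, or resets.

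After discussing related work and the setting, we introduce the two parameters in Section 2. Sections 3 and 4 present the algorithm and its regret bound. Section 5 contains the lower bounds and the characterization. Section 6 removes the knowledge of $\Delta$ and gives sublinear regret with respect to the best certified level when that level does not exceed $\sigma$.

### 1.1. Related Work

Constant regret with respect to a known level was established for bandits in [4, 23] and for finite MDPs in [13]. Feng et al. [9] obtain it for any bandit class that has a learning algorithm with polynomially sublinear regret. Their reduction takes that algorithm as given, while its existence is the main issue here. For finite MDPs without generalization, specialized regret bounds such as [28] have a better dependence on the numbers of states and actions than ours.

General guarantees for reinforcement learning with function approximation rely on quantities such as the Bellman rank [18], the Bellman eluder dimension [19], or the decision-estimation coefficient [10]. These restrict the dynamics or require a model class. Positive results that only assume the optimal value function to lie in the class include deterministic systems [27] and state aggregation [7]. For linear classes there are exponential lower bounds [8, 26]. Characterizations for *policy* classes in episodic problems appear in [17, 29]. Max-plus linear classes, our first example, are used for fitted Q-iteration in [22].

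We borrow several ideas. Tropical rank is due to Develin et al. [6]. Lemma 1 is a centerpoint theorem, related to the max-plus convexity of [11] and to the balanced points with which Chen et al. [5] find fixed points of $\ell_\infty$-contractions. Predicting with a version space goes back to [21, 25], and turning such predictors into experts to [3]. Splitting version spaces until their predictions are locally realizable follows [12, 14]. Letting hypotheses bid for control and charging them for broken promises is the theme of [2, 24].

### 1.2. Setting and Notation

Let $M$ be an MDP with a countable state space and finite nonempty action sets, and let $\mathcal Z$ be its set of state-action pairs. Choosing $z\in\mathcal Z$ yields a random reward in $[0,1]$ with mean $r(z)$ and a next state with law $p(\cdot|z)$. We write $z_t=(s_t,a_t)$ and $r_t$ for the pair and the reward at step $t$. The MDP need not be communicating.

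The learner does not know $r$ or $p$. It knows a nonempty class $F\subseteq[0,H]^{\mathcal Z}$, where $H\ge1$. For a function $f$ on $\mathcal Z$ we put $v_f(s):=\max_a f(s,a)$.

**Definition 1.** A function $f$ *certifies* the level $\rho$ if

$$\rho+f(z)\le r(z)+\sum_{s'}p(s'|z)\,v_f(s')\qquad\text{for all }z\in\mathcal Z.\tag{1}$$

The *certified level* $\rho_F$ is the supremum of the levels certified by members of $F$.

Summing (1) along a trajectory shows that a policy greedy for $f$ earns at least $\rho T-H$ in expectation over $T$ steps. Hence $\rho_F\le1$. In a finite communicating MDP, $\rho_F$ is at most the optimal average reward $\rho^*$, with equality if $F$ contains a solution of the optimality equation.

#### 1.2.1. Regret and σ-regret

An algorithm divides time into episodes, the last of which may be infinite, and follows one stationary policy in each. If episode $e$ starts at step $t_e$, the *$\sigma$-regret* over the whole lifetime is

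$$R^\sigma:=\sum_e\ \sup_{t\in e}\Big(\sum_{t'=t_e}^{t}(\sigma-r_{t'})\Big)^+ .$$

Thus a surplus earned by one policy never pays for the shortfall of another. For every $T$ we have $T\sigma-\sum_{t\le T}r_t\le R^\sigma$. Our lower bounds hold already for this smaller quantity, and for arbitrary randomized algorithms. The *regret with respect to $\rho_F$* is $T\rho_F-\sum_{t\le T}r_t$.

In [13], each step under a policy $\pi$ costs $(\sigma-\rho_\pi)^+$ instead, where $\rho_\pi$ is the average reward of $\pi$. We use collected rewards because $\rho_\pi$ need not exist in our generality. Suppose that every policy has a state-independent average reward and a bias of span at most $H_W$, as holds for some $H_W$ in any finite unichain MDP. Optional stopping in the Poisson equation of each episode then bounds the expected regret of [13] by $\mathbb E R^\sigma$ plus $H_W$ times the expected number of episodes.

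## 2. Preliminaries

Throughout, $\varepsilon>0$. Both parameters below are nonincreasing in $\varepsilon$.

### 2.1. Tropical Rank

**Definition 2.** The *tropical rank* $\operatorname{rk}_\varepsilon(F)$ is the supremum of all $n$ for which there are $f_1,\dots,f_n\in F$, points $z_1,\dots,z_n$, and real offsets $c_1,\dots,c_n$ with

$$f_i(z_i)+c_i>f_j(z_i)+c_j+\varepsilon\qquad\text{whenever }i\ne j.$$

Setting $\varepsilon=0$ gives the rank of [6]. We need two consequences of small rank, both proved in Appendix A. The first says that functions can be shifted so that their upper envelope is nearly touched, at every point, by a substantial fraction of them.

**Lemma 1.** *Let $(f_i)_{i\in I}$ be a finite family in $[0,H]^{\mathcal Z}$ with $\operatorname{rk}_\varepsilon\le k$, and let $w$ be a probability vector on $I$. There are offsets $c_i\in[-H,0]$ with $\max_i c_i=0$ such that $Q:=\max_i(f_i+c_i)$ satisfies*

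$$w\{i: f_i(z)+c_i\ge Q(z)-\varepsilon\}\ge\frac1{2k}\qquad\text{for all }z\in\mathcal Z.$$

The second bounds a quantity known in bandit theory as the maximin volume [15].

**Lemma 2.** *If $\operatorname{rk}_\varepsilon(F)\le k$, then for every state $s$ there is a distribution $\mu_s$ on the pairs $(s,a)$ such that*

$$\mu_s\{(s,a):f(s,a)\ge v_f(s)-\varepsilon\}\ge\frac1{2k}\qquad\text{for all }f\in F.$$

### 2.2. Sequential Dimension

**Definition 3** (cf. [25]). Consider a complete binary tree whose inner nodes carry pairs $(z,y)\in\mathcal Z\times\mathbb R$. A function $f$ *realizes* a branch if $f(z)\le y$ wherever the branch turns left and $f(z)\ge y+\varepsilon$ wherever it turns right. The *sequential dimension* $\dim_\varepsilon(F)$ is the supremum of the depths of trees in which every branch is realized by a member of $F$.

Suppose that $k=\operatorname{rk}_\varepsilon(F)$ and $\dim_\varepsilon(F)$ are finite, and put $J:=\lfloor H/\varepsilon\rfloor+1$. The *cells* of a nonempty set $E\subseteq F$ at $z$ are the nonempty sets among

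$$\{f\in E:\lfloor f(z)/\varepsilon\rfloor=j\},\qquad 0\le j<J.$$

A cell is *thin* if its dimension is smaller than that of $E$, and *full* otherwise.

Two full cells at $z$ cannot have indices $j$ and $j'\ge j+2$, since joining their trees under the root $(z,(j+1)\varepsilon)$ would give a deeper tree for $E$. Define the *prediction* $\hat f_E(z):=\min\{H,(j+1)\varepsilon\}$, where $j$ is the least index of a full cell. Set $\hat f_E(z):=0$ if there is none. Then

$$f\in E,\quad|f(z)-\hat f_E(z)|>\varepsilon\quad\Longrightarrow\quad\text{the cell of $f$ at $z$ is thin.}\tag{2}$$

Call $E$ *stable* if there are no $k+1$ points, not necessarily distinct, whose thin cells together cover $E$. Sets of dimension $0$ are stable.

**Lemma 3.** *The predictions of the stable sets form a class with $\operatorname{rk}_{3\varepsilon}\le k$.*

*Proof.* Suppose that the predictions of stable sets $E_1,\dots,E_{k+1}$ satisfy Definition 2 at scale $3\varepsilon$ with points $z_1,\dots,z_{k+1}$. By stability and (2), each $E_i$ has a member within $\varepsilon$ of $\hat f_{E_i}$ at all these points. These members satisfy Definition 2 at scale $\varepsilon$, a contradiction. □

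### 2.3. Examples

The following bounds are verified in Appendix B.

**(a) Max-plus linear classes.** Fix features $\phi_1,\dots,\phi_m$, which may take the value $-\infty$. Let $F$ consist of those functions $\max_l(\theta_l+\phi_l)$, $\theta\in[0,H]^m$, whose range lies in $[0,H]$. Then $\operatorname{rk}_\varepsilon\le m$ and $\dim_\varepsilon\le m\log_2J$. This includes systems of $m$ overlapping condition-action rules with unknown priorities.

**(b) A damaged certificate.** Fix $f_0\in[0,H]^{\mathcal Z}$, and let $F$ consist of all $f$ with $0\le f\le f_0$ that differ from $f_0$ at no more than $m$ pairs. Then $\operatorname{rk}_\varepsilon\le m+1$ and $\dim_\varepsilon=O(m\log(2mJ))$. If $f_0>2\varepsilon$ at infinitely many pairs, $F$ has no finite uniform $\varepsilon$-cover.

**(c) Linear classes.** The linear functions of norm at most one on the unit ball of $\mathbb R^m$ have $\operatorname{rk}_{1/2}\ge2^{\Omega(m)}$.

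**(d) Neither parameter controls the other.** Let $\varepsilon<1$. The indicators of single points of an infinite set have dimension $1$ and infinite rank. The indicators of the intervals $[\theta,1]\subseteq[0,1]$ have infinite dimension and rank at most $1+1/\varepsilon$.

## 3. Algorithm SAT-ENV

SAT-ENV (Algorithm 1) maintains a finite weighted list of subsets of $F$. In each episode it forms an envelope $Q$ of their predictions and plays greedily with respect to $Q$.

Suppose that a certificate, after shifting, lies below $Q$ and touches it at the current pair. Then $Q$ inherits inequality (1) at that pair. A disappointing outcome is therefore evidence against every hypothesis that touches the envelope there, and by Lemma 1 these always carry weight at least $1/(2k)$. The algorithm records this evidence in charges $B_i$. After the episode it reweights the list by

$$\psi(B):=\frac4{3+e^B}.$$

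It also adds thin cells with small weights, in case a set contains a certificate but has predicted it badly.

---

**Algorithm 1** SAT-ENV$(\sigma,\Delta)$

1. **Input:** $F$, $H$, level $\sigma\in[0,1]$, margin $\Delta\in(0,1]$.
2. Set $\varepsilon:=\Delta/32$, $\lambda:=\Delta/(16H)$, and $k:=\operatorname{rk}_\varepsilon(F)$. Start the list with $F$, of weight $1$.
3. **For** each episode:
   1. While a listed set is unstable, replace it by its thin cells at $k+1$ points where these cover it. Give each cell the weight of that set divided by $(k+1)J$.
   2. Let $(E_i,W_i)$ be the sets and weights, $\hat f_i:=\hat f_{E_i}$, and $w_i:=W_i/\sum_jW_j$. Obtain offsets $c_i$ and the envelope $Q$ from Lemma 1, applied to $(\hat f_i)$ at scale $3\varepsilon$.
   3. Put $V:=v_Q$ and $u:=\log(1+\lambda(H-V))$. Fix a policy $\pi$ greedy for $Q$. Set $X$, $Y$, and all $B_i$ to $0$.
   4. **Repeat**, with $t$ the current step:
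      - Put $z_t:=(s_t,\pi(s_t))$, $y_t:=e^{\lambda X}/16$, and $I_t:=\{i:\hat f_i(z_t)+c_i\ge Q(z_t)-3\varepsilon,\ |B_i|<1\}$.
      - Play $z_t$ and put $\ell_t:=\lambda(\sigma+\Delta/2-r_t)+u(s_{t+1})-u(s_t)$.
      - Add $y_t\ell_t/(4k\,w(I_t))$ to $B_i$ for each $i\in I_t$. Add $\sigma-r_t$ to $X$ and $y_t$ to $Y$.

      **Until** $X\ge1/\lambda$, or $Y\ge1/(\lambda\Delta)$, or $w\{i:|B_i|\ge1\}\ge1/(4k)$.
   5. Put $\nu:=\sum_t\frac{y_t}{2Y}(\delta_{z_t}+\mu_{s_{t+1}})$, summing over the episode, where $\delta_z$ is a point mass.
   6. For each set $E_i$ of this episode and each $z$ with $\nu(z)>0$, append every thin cell of $E_i$ at $z$, with weight $W_i\nu(z)/(320kJ)$. Then replace $W_i$ by $W_i\psi(B_i)$.

---

Step 3.1 terminates because dimensions decrease, and Lemma 3 justifies step 3.2. For a given list, the admissible pairs $(w,c)$ form a closed set, so taking the lexicographically least $c$ makes this choice measurable. Note that $0\le Q\le H$, and that $w(I_t)\ge1/(4k)$ at every step.

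We make no claim about running time. The algorithm manipulates subsets of $F$ and their dimensions.

## 4. Regret Bound for SAT-ENV

For $\Delta\in(0,1]$ let $k=\operatorname{rk}_{\Delta/32}(F)$ and $d=\dim_{\Delta/32}(F)$, and define

$$C(\Delta):=k\,(d+1)\log\frac{100kH}{\Delta}.\tag{3}$$

**Theorem 1.** *Let $C(\Delta)<\infty$. In any MDP, each episode of SAT-ENV contributes at most $17H/\Delta$ to $R^\sigma$. If $\rho_F\ge\sigma+\Delta$, then from any initial state*

$$\mathbb E R^\sigma\le2^{14}\,\frac{H\,C(\Delta)}{\Delta}.$$

*In this case the expected number of episodes is at most $960\,C(\Delta)$, and for every integer $m\ge1$ the probability of completing $\lceil960\,m\,C(\Delta)\rceil$ episodes is at most $8^{-m}$.*

In particular, when $\rho_F\ge\sigma+\Delta$ the learner almost surely settles on one stationary policy. For examples (a) and (b) its $\sigma$-regret is then $\tilde O(Hm^2/\Delta)$, however large the MDP is.

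### 4.1. Proof of Theorem 1

Before each step we have $X<1/\lambda$. An episode therefore contributes at most $1/\lambda+1\le17H/\Delta$, and it remains to count episodes. We show that every completed episode reduces the total weight, while the weight attached to a certificate is unlikely to become small.

Note that $\lambda\le\lambda H\le1/16$ and $0\le u\le\lambda H$. For $|x|\le3\lambda/2$ and $0\le v\le\lambda H$,

$$e^x(1+v)\le1+x+v+\lambda\Delta/4.\tag{4}$$

Indeed, $e^x\le1+x+x^2$, and $xv+x^2(1+v)\le(\frac32+\frac94\cdot\frac{17}{16})\lambda^2H\le4\lambda^2H=\lambda\Delta/4$.

**Upper Bound on the Total Weight.** Consider a completed episode. For each of its steps, including the last, write $y_{t+1}=y_te^{\lambda(\sigma-r_t)}$. By (4),

$$y_{t+1}\big(1+u(s_{t+1})\big)-y_t\big(1+u(s_t)\big)\le y_t(\ell_t-\lambda\Delta/4).$$

Summing, and using the final values of $X$ and $Y$, gives

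$$4k\sum_iw_iB_i=\sum_ty_t\ell_t\ \ge\ \frac{e^{\lambda X}}{16}+\frac{\lambda\Delta Y}{4}-\frac{17}{256}.\tag{5}$$

The right side is always at least $-17/256$. It is at least $1/10$ if $X\ge1/\lambda$ or $Y\ge1/(\lambda\Delta)$.

Since $y_t\le e/16$ and $|\ell_t|\le5/32$, a charge changes by less than $0.03$ per step. Hence $|B_i|<1.03<\log3$. The function $\psi$ is concave on $(-\infty,\log3]$, its tangent at $0$ is $1-B/4$, and $\psi(1)<0.7$ and $\psi(-1)<1.2$. It follows that

$$\psi(B_i)\le1-\frac{B_i}4-\frac1{20}\mathbb 1\{|B_i|\ge1\}.$$

If one of the first two stopping conditions holds, (5) now yields $\sum_iw_i\psi(B_i)\le1-1/(160k)$. If the third holds, the same sum is at most

$$1+\frac{17}{4096k}-\frac1{80k}\le1-\frac1{160k}.$$

The cells appended in step 3.6 add at most a fraction $1/(320k)$ of the old total weight, and step 3.1 adds none. So after $n$ completed episodes,

$$\sum_iW_i\le e^{-n/(320k)}.\tag{6}$$

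**Corrected Charges.** Fix $f^*\in F$ certifying the level $\sigma+\Delta-\varepsilon$. Consider an episode and an index $i$ with $f^*\in E_i$. The prediction $\hat f_i$ may differ from $f^*$, so we introduce charges from which its errors have been removed. Put

$$\tilde V:=\max\{V,\ v_{f^*}+c_i-2\varepsilon\}\in[0,H].$$

If $\hat f_i(z_t)>f^*(z_t)+\varepsilon$, set $\tilde\ell_t:=0$. Otherwise define $\tilde\ell_t$ like $\ell_t$, with $\tilde V(s_{t+1})$ in place of $V(s_{t+1})$.

Let $\mathbb E_t$ denote expectation given the history up to $z_t$. We claim that $\mathbb E_te^{\tilde\ell_t}\le1$ whenever $i\in I_t$. This is clear in the first case. In the second, (1) and the definition of $I_t$ give

$$\begin{aligned}\mathbb E_t[r_t+\tilde V(s_{t+1})]&\ge\sigma+\Delta+f^*(z_t)+c_i-3\varepsilon\\&\ge\sigma+\Delta+\hat f_i(z_t)+c_i-4\varepsilon\\&\ge\sigma+\Delta+V(s_t)-7\varepsilon\ \ge\ \sigma+\tfrac34\Delta+V(s_t).\end{aligned}$$

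By (4), therefore,

$$\mathbb E_te^{\tilde\ell_t}\le\frac{1+\lambda\big(\sigma+\frac34\Delta+H-\mathbb E_t[r_t+\tilde V(s_{t+1})]\big)}{1+\lambda(H-V(s_t))}\le1.$$

Let $\kappa_t:=y_t\mathbb 1\{i\in I_t\}/(4k\,w(I_t))$, so that $B_i=\sum_t\kappa_t\ell_t$, and put $\tilde B_i:=\sum_t\kappa_t\tilde\ell_t$. The coefficient $\kappa_t$ is known before the outcome of step $t$, and $0\le\kappa_t\le y_t\le1$. By Jensen's inequality, $e^{\tilde B_i}$ is a supermartingale during the episode. Conditionally on the history at its start, optional stopping gives

$$\mathbb E\Big[\frac{\mathbb 1\{\text{the episode ends}\}}{\psi(\tilde B_i)}\Big]\le\frac34+\frac14=1.\tag{7}$$

Next let $Z_i:=\{z:|\hat f_i(z)-f^*(z)|>\varepsilon\}$. If $\tilde\ell_t\ne\ell_t$, then either $z_t\in Z_i$ or $V(s_{t+1})<v_{f^*}(s_{t+1})+c_i-2\varepsilon$. In the latter case, every pair $z$ at $s_{t+1}$ with $f^*(z)\ge v_{f^*}(s_{t+1})-\varepsilon$ satisfies

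$$\hat f_i(z)\le V(s_{t+1})-c_i<f^*(z)-\varepsilon,$$

so $\mu_{s_{t+1}}(Z_i)\ge1/(2k)$ by Lemma 2. In both cases step $t$ contributes at least $y_t/(4kY)$ to $\nu(Z_i)$. As $|\ell_t-\tilde\ell_t|\le1$, at the end of the episode

$$|B_i-\tilde B_i|\le4kY\nu(Z_i).\tag{8}$$

**Lower Bound on the Weight of the Certificate.** Put $\beta:=(\Delta/(100kH))^3$ and

$$\Psi:=\sum_{i:\,f^*\in E_i}W_i\,\beta^{\dim_\varepsilon(E_i)}.$$

Initially $\Psi=\beta^d$. Step 3.1 does not decrease $\Psi$, since $\beta\le1/((k+1)J)$.

Consider step 3.6 for a set $E_i\ni f^*$. For each $z\in Z_i$, the cell of $f^*$ at $z$ is thin by (2). Counting these new cells together with $E_i$, the term of $E_i$ in $\Psi$ is multiplied by at least

$$\psi(B_i)+\frac{\nu(Z_i)}{320kJ\beta}.$$

We have $J\le33H/\Delta$ and $Y\le17H/\Delta^2$, whence $1280k^2JY\beta\le1$. By (8), the second summand is at least $|B_i-\tilde B_i|$. Since $\psi$ is $1$-Lipschitz, the whole factor is at least $\psi(\tilde B_i)$. Thus any weight lost through wrong predictions is made up by sets of smaller dimension.

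Let $\Psi_n$ be the value of $\Psi$ at the start of play in episode $n+1$, and let $A_n$ be the event that $n$ episodes are completed. On $A_{n+1}$, the ratio $\Psi_{n+1}/\Psi_n$ is at least a convex combination of the numbers $\psi(\tilde B_i)$, with coefficients known at the start of that episode. Convexity of $x\mapsto1/x$, inequality (7), and induction give

$$\mathbb E[\mathbb 1_{A_n}/\Psi_n]\le\beta^{-d}.$$

As $\Psi_n$ is at most the total weight, (6) implies

$$\mathbb P(A_n)\le\exp\Big(3d\log\frac{100kH}{\Delta}-\frac n{320k}\Big).$$

For $n\ge960\,m\,C(\Delta)$ this is at most $8^{-m}$. The expected number of episodes is

$$1+\sum_{n\ge1}\mathbb P(A_n)\le1+320k\Big(3d\log\frac{100kH}{\Delta}+1\Big)\le960\,C(\Delta).$$

Multiplying by $17H/\Delta$ completes the proof. □

## 5. Lower Bounds and the Characterization

On a particular state space, a class may be easy for accidental reasons. For instance, all its members may have the same greedy policy. As is customary for linear functions, we therefore separate the class from the feature map.

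**Definition 4.** Let $H\ge2$. An *architecture* is a nonempty class $G\subseteq[-H/8,H/8]^{\mathcal X}$ whose members all vanish at some common point $x_0\in\mathcal X$. A *presentation* of $G$ consists of a state-action space $\mathcal Z$, a feature map $\varphi:\mathcal Z\to\mathcal X$, and a baseline $b:\mathcal Z\to\mathbb R$ such that

$$F=\{g\circ\varphi+b:g\in G\}\subseteq[0,H]^{\mathcal Z}.$$

The presentation is known to the learner. The *minimax $\sigma$-regret* is

$$\mathcal R(G,H,\Delta):=\sup_{\text{presentation},\ \sigma\in[0,1-\Delta]}\ \inf_{\text{algorithm}}\ \sup_{M,s_1:\ \rho_F\ge\sigma+\Delta}\mathbb E R^\sigma .$$

Subtracting a constant from a function does not affect (1). Any uniformly bounded class can thus be normalized to an architecture once $H$ is large enough.

**Theorem 2.** *For every architecture $G$ and every $0<\Delta\le2^{-14}$,*

$$2^{-13}\,\frac H\Delta\max\{\operatorname{rk}_{16\Delta}(G)-1,\ \dim_{16\Delta}(G)\}\ \le\ \mathcal R(G,H,\Delta)\ \le\ 2^{14}\,\frac{H\,C(\Delta)}{\Delta},$$

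*where $C$ is computed for $G$. The upper bound holds for all $\Delta\in(0,1]$. Hence $\mathcal R(G,H,\Delta)$ is finite for all $\Delta$ if and only if $\operatorname{rk}_\varepsilon(G)$ and $\dim_\varepsilon(G)$ are finite for all $\varepsilon>0$.*

By example (d), neither condition can be dropped. By example (c), linear certificates require regret exponential in the dimension. The next result shows that the product of the two parameters cannot be replaced by their sum.

**Proposition 1.** *For every $n\ge2$ and $H\ge8$ there is an architecture with $\operatorname{rk}_\varepsilon\le2n+1$ and $\dim_\varepsilon\le2n\log_2(1+1/\varepsilon)$ for all $\varepsilon$, such that*

$$\mathcal R(G,H,\Delta)\ge2^{-13}n^2H/\Delta\qquad\text{for }\Delta\le\min\{2^{-14},1/(8n)\}.$$

### 5.1. Proofs of Theorem 2 and Proposition 1

A *$\gamma$-tree* for $G$ is a complete $n$-ary tree, $n\ge2$, whose inner nodes carry points $x_1,\dots,x_n\in\mathcal X$ and numbers $b_1,\dots,b_n$. For every branch there must be a $g\in G$ such that, whenever the branch passes from a node to its $i$-th child,

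$$g(x_i)+b_i\ge g(x_j)+b_j+\gamma\qquad\text{for all }j\ne i.\tag{9}$$

The following construction places at each node a two-state problem like the one in [16].

**Lemma 4.** *Let $\Delta\le2^{-14}$, $\gamma=8\Delta$, and $\sigma=\frac12-\Delta$. Suppose $G$ has an $n$-ary $\gamma$-tree of depth $m\ge1$. Then there are a finite presentation and a horizon $T\ge mn$ such that every algorithm has*

$$\mathbb E\Big[T\sigma-\sum_{t\le T}r_t\Big]\ge2^{-13}\,\frac{mnH}\Delta$$

*in some MDP with $\rho_F\ge\frac12$.*

*Proof.* By (9), the numbers at a node differ by at most $H/4$. Shift them into $[H/8,3H/8]$, so that $g(x_j)+b_j\in[0,H/2]$ for all $g\in G$. Put $L:=\lfloor nH/(64\gamma^2)\rfloor$.

*Presentation.* Each inner node has phase states $(t,\xi)$ with $1\le t\le L+1$ and $\xi\in\{0,1\}$. They have $n$ actions, and action $j$ has feature $x_j$ and baseline $b_j+\xi H/2$. The node also has a corridor of states $l=0,\dots,\lceil2H\rceil-1$. Each has a single action with feature $x_0$ and baseline $H-l/2$.

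*Dynamics.* Each branch defines an MDP, started in state $(1,0)$ of the root. Phase states pay $\xi$ and corridor states pay $1$. Suppose the branch leaves a node through child $i$. For $t\le L$, action $j$ leads from $(t,\xi)$ to $(t+1,\xi')$, where

$$\mathbb P(\xi'=1)=q_\xi-\frac{2\gamma}H\mathbb 1\{j\ne i\},\qquad q_0=\frac1H,\quad q_1=1-\frac1H.$$

From $t=L+1$ the process enters the corridor, traverses it, and moves to state $(1,0)$ of child $i$, or of the root if that child is a leaf. At nodes off the branch, all phase states lead directly into the corridor, which leads to the root.

*Certificate.* For $t\le L$ at a node of the branch,

$$\xi+\tfrac H2\,\mathbb E[\xi'-\xi]=\tfrac12-\gamma\mathbb 1\{j\ne i\}.\tag{10}$$

Together with (9), this shows that the function realizing the branch satisfies (1) there with $\rho=\frac12$. On entering a corridor the next value is $H$, and $\frac12+\frac H2+\frac{\xi H}2\le\xi+H$. Within a corridor and on leaving it, the reward is $1$ and the value drops by at most $\frac12$. Hence $\rho_F\ge\frac12$.

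*Regret.* Draw the branch uniformly. Given the history before a phase, its good action $i$ is uniform. Let $N_i$ count the uses of action $i$ in the first $L$ steps of the phase. Let $\mathbb E_i$ refer to the law with good action $i$, and $\mathbb E_0$ to the law under which all actions are bad.

The relative entropy of a bad transition with respect to a good one is at most $(2\gamma/H)^2/(q_0q_1)\le8\gamma^2/H$. The chain rule and Pinsker's inequality give

$$\mathbb E_iN_i\le\mathbb E_0N_i+L\sqrt{4\gamma^2\,\mathbb E_0N_i/H}.$$

Averaged over $i$, this is at most $L/n+L\sqrt{4\gamma^2L/(nH)}\le3L/4$.

Sum (10) over these $L$ steps, recalling that the phase starts with $\xi=0$. Their expected shortfall with respect to $\sigma$ is at least $\gamma L/4-\Delta L=\Delta L$. The exit step and the corridor take at most $3H$ steps. Each phase therefore contributes at least

$$\Delta L-3H\ge\frac{nH}{4096\Delta}-4H\ge2^{-13}\,\frac{nH}\Delta.$$

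Take $T=m(L+1+\lceil2H\rceil)$ and a branch at least as bad as the average. □

*Proof of Theorem 2.* Composing with a feature map and adding a baseline increases neither parameter, so the upper bound is Theorem 1.

Let $\gamma=8\Delta$. Functions $g_j$, points $x_j$, and offsets $c_j$ witnessing $\operatorname{rk}_{2\gamma}(G)\ge n\ge2$ give an $n$-ary $\gamma$-tree of depth one, with $b_j=-g_j(x_j)-c_j$. A tree witnessing $\dim_{2\gamma}(G)\ge m$ gives a binary $\gamma$-tree of depth $m$: at a node $(x,y)$, use the points $x_0,x$ with the numbers $0,-y-\gamma$. Apply Lemma 4 to both trees. □

*Proof of Proposition 1.* Let $G$ consist of all $[0,1]$-valued functions on $2n$ points, extended by $0$ at $x_0$. The points in Definition 2 are distinct, which gives the rank bound. Functions realizing different branches in Definition 3 have different roundings $\lfloor g/\varepsilon\rfloor$, which gives the dimension bound.

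As in lower bounds for sleeping bandits [20], we remove the best action after each phase. Build a tree of depth $n$ in which each node carries $n$ points not chosen earlier on its path, with all $b_j=0$. For a given branch, assign the value $\gamma(n+1-l)\le1$ to its $l$-th chosen point and $0$ to the remaining points. Then (9) holds, and Lemma 4 applies. □

## 6. The General Case

We now drop the assumptions that $\rho_F>\sigma$ and that a margin is known. Let $\sigma\in(0,1]$, and let both parameters of $F$ be finite at every scale.

### 6.1. Algorithm SAT-GEN

SAT-GEN (Algorithm 2) maintains an upper estimate $U$ of $\rho_F$ and a scale $i$. It moves to a finer scale when a level has been sustained for long enough. When a level fails, it lowers $U$ and returns to a coarser scale. In epoch $n$ it uses

$$\Delta_i:=2^{-i},\qquad K_i:=\lceil960\,n\,C(\Delta_i)\rceil,\qquad\Gamma_i:=\frac{17HK_i}{\Delta_i},\qquad T_i:=\Big\lfloor\frac{2\Gamma_{i+1}}{\Delta_i}\Big\rfloor.$$

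Since $C$ is nonincreasing, $\Gamma_{i+1}\ge2\Gamma_i$. Consequently,

$$\Gamma_i+\Gamma_{i+1}\le\Delta_iT_i,\qquad\sum_{i<j}\Delta_iT_i\le4\Gamma_j,\qquad\Gamma_i\le2^{14}\,\frac{nH\,C(\Delta_i)}{\Delta_i}.\tag{11}$$

---

**Algorithm 2** SAT-GEN

1. **Input:** $F$, $H$, level $\sigma$.
2. **For** epochs $n=1,2,\dots$, set $U:=1$ and $i:=1$, and repeat:
   1. Put $\tau:=\min\{\sigma,U-2\Delta_i\}$ and start a fresh *run* of SAT-ENV$(\tau,\Delta_i)$. If $\tau\le0$, let the run consist of one episode with an arbitrary policy instead.
   2. If the run completes $K_i$ episodes, it *fails*. Stop it, and set $U:=\tau+\Delta_i$ and then $i:=i-1$.
   3. If $\tau<\sigma$ and the run lasts $T_i$ steps without failing, it *times out*. Stop it and set $i:=i+1$.

   End the epoch as soon as $2^n$ of its steps have been spent in runs with $\tau<\sigma$.

---

Runs at scale $1$ have $\tau\le0$ and cannot fail, so $i\ge1$ throughout.

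### 6.2. Regret Bounds for SAT-GEN

**Theorem 3.** *Let $\operatorname{rk}_\varepsilon(F)$ and $\dim_\varepsilon(F)$ be finite for all $\varepsilon>0$. The following hold for SAT-GEN with universal constants.*

*(a) If $\Delta:=\rho_F-\sigma>0$, then $\mathbb E R^\sigma=O(\Lambda\log^2\Lambda)$, where $\Lambda=H\,C(\Delta/4)/\Delta$.*

*(b) If $\rho_F\le\sigma$, then for all $T\ge1$ and $\alpha\in(0,\frac12]$,*

$$\mathbb E\Big[T\rho_F-\sum_{t\le T}r_t\Big]=O\Big(\alpha T+\frac{H\,C(\alpha)}\alpha\log^2(2T)\Big).$$

If the two parameters are at most $k$ and $d$ at scale $1/(64T)$, part (b) gives $\tilde O(\sqrt{Hk(d+1)T})$.

*Proof.* We start with three observations about epoch $n$.

First, a run at level $\tau$ and scale $i$ has $\tau$-regret at most $\Gamma_i$, and none if $i=1$. The scale starts at $1$ and moves in unit steps. Each run at a scale $i\ge2$ that has not timed out can thus be matched with its own earlier timeout at scale $i-1$. By (11), at any time,

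$$\sum_{\text{runs}}(\tau\text{-regret of the run})\le\sum_{\text{timeouts}}\Delta_iT_i.\tag{12}$$

Second, a failure at scale $i$ lowers $U$ by at least $\Delta_i$. From the start of one run at scale $i$ to the start of the next there is a failure at scale $i$ or $i+1$. Hence $U$ drops by at least $\Delta_i/2$ in between.

Third, call the epoch *good* if no run with $\tau+\Delta_i\le\rho_F$ fails. In a good epoch $U\ge\rho_F$ throughout. Any epoch has at most $2^n/4$ timeouts, and by the matching at most $2^n$ runs. By Theorem 1, it is bad with conditional probability at most $4^{-n}$. Its $\sigma$-regret never exceeds $2^{n+1}$, because the runs below $\sigma$ last at most $2^n$ steps and the others contribute at most $2^n$ by (12). All bad epochs together therefore contribute at most $2$ to $\mathbb E R^\sigma$, and also to the expected regret in (b).

*(a)* Let $j$ be least with $2\Delta_j\le\Delta$, so that $\Delta_j>\Delta/4$. In a good epoch, a run at scale $j$ has $\tau=\sigma$ and never stops. All runs below $\sigma$ thus have scales $i<j$. They satisfy $0\le U-\rho_F<2\Delta_i$, so by the second observation there are at most four per scale. They also satisfy $\sigma-\tau\le2\Delta_i$. By (11) and (12), the $\sigma$-regret of a good epoch is at most

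$$4\sum_{i<j}3\Delta_iT_i\le48\Gamma_j=O(n\Lambda).$$

Such an epoch spends at most $4\sum_{i<j}T_i\le32\Gamma_j/\Delta=O(n\Lambda^2)$ steps below $\sigma$. For some $n_0=O(\log\Lambda)$, this is less than $2^n$ whenever $n\ge n_0$. A good epoch $n\ge n_0$ therefore never ends, so epoch $n+1$ is reached with probability at most $4^{-n}$. Summing over epochs gives $O(\Lambda n_0^2)$.

*(b)* Choose $j$ with $\alpha\le\Delta_j<2\alpha$, and consider the $t$ steps of a good epoch up to time $T$. A run of length $L$ has regret at most its $\tau$-regret plus $L(\rho_F-\tau)$. The last term is nonpositive if $\tau=\sigma$. By (12), the regret of these $t$ steps is at most

$$\sum_{\text{runs with }\tau<\sigma}L\,\big(3\Delta_i-(U-\rho_F)\big).$$

Scales $i\ge j$ contribute at most $3\Delta_jt$. At each scale $i<j$, at most six runs have $U-\rho_F<3\Delta_i$. These scales contribute at most $18\sum_{i<j}\Delta_iT_i\le72\Gamma_j$. At most $1+\log_2T$ epochs start by time $T$, and the claim follows from (11). □

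**Corollary 1.** *For any architecture $G$, the following are equivalent.*

1. *$\operatorname{rk}_\varepsilon(G)$ and $\dim_\varepsilon(G)$ are finite for all $\varepsilon>0$.*
2. *$\mathcal R(G,H,\Delta)$ is finite for all $\Delta\in(0,1]$.*
3. *There is a function $\eta(T)=o(T)$ such that, for every presentation, some algorithm has expected regret at most $\eta(T)$ with respect to $\rho_F$ in every MDP and for every $T$.*

*Proof.* The first two statements are equivalent by Theorem 2. The first implies the third by Theorem 3(b) with $\sigma=1$. If the first fails, one parameter is infinite at scale $16\Delta$ for some $\Delta\le2^{-14}$. Lemma 4 then gives arbitrarily large horizons $T$ with regret at least $\Delta T$ with respect to $\rho_F$. □

## 7. Conclusion

When a certificate in a known class is the only prior knowledge, two parameters of that class decide whether satisficing has bounded worst-case regret. Table 1 summarizes the results.

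**Table 1.** Expected regret, with $k$ and $d$ at the scales given in Theorems 2 and 3.

| Regime | Result |
|---|---|
| $\rho_F=\sigma+\Delta$, both parameters finite | $\sigma$-regret $\tilde O(Hk(d+1)/\Delta)$ |
| $\rho_F\le\sigma$, both parameters finite | regret $\tilde O(\sqrt{Hk(d+1)T})$ with respect to $\rho_F$ |
| any architecture, worst presentation, small $\Delta$ | $\sigma$-regret $\Omega(H\max\{k-1,d\}/\Delta)$ |
| one parameter infinite at some scale | no uniform bound on the $\sigma$-regret for small $\Delta$ |

Several questions remain. For an individual architecture our bounds can differ quadratically, and their scales differ by a constant factor. A particular presentation may also be much easier than the worst one. We do not obtain bounded $\sigma$-regret when $\rho_F=\sigma$. Finally, it would be valuable to know for which classes the envelopes of Lemma 1 can be computed efficiently.

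## Appendix A: Proofs of Lemmas 1 and 2

Both proofs rest on a weighted form of the Caro–Wei argument for independent sets, cf. [1].

**Lemma 5.** *Let $(f_i)_{i\in I}$ be a finite family with $\operatorname{rk}_\varepsilon\le k$. For any probability vector $w$, offsets $c_i$, and points $z_i$, one of the sets*

$$R_i:=\{j:f_j(z_i)+c_j\ge f_i(z_i)+c_i-\varepsilon\}$$

*has weight at least $1/(2k)$.*

*Proof.* Suppose not, and discard the indices of weight zero. Join distinct $i,j$ by an edge if $j\in R_i$ or $i\in R_j$. Since $i\in R_i$, the closed neighborhoods $N_i$ satisfy

$$\sum_iw_i\,w(N_i)\le2\sum_iw_i\,w(R_i)<1/k.$$

Give each $i$ an independent exponential variable of rate $w_i$, and select $i$ if its variable is the smallest in $N_i$. The selected set is independent. By Jensen's inequality, its expected size is $\sum_iw_i/w(N_i)>k$. An independent set of size $k+1$ witnesses $\operatorname{rk}_\varepsilon\ge k+1$, a contradiction. □

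*Proof of Lemma 1.* For $c\in\mathbb R^I$, let $q_z(c)$ be the largest $y$ with $w\{j:f_j(z)+c_j\ge y\}\ge1/(2k)$. Define

$$\Phi_i(c):=\inf_z\big(q_z(c)-f_i(z)\big).$$

The map $\Phi$ is $1$-Lipschitz in the maximum norm, and $|\Phi_i(c)-\Phi_j(c)|\le H$. Hence $c\mapsto\Phi(c)-\max_j\Phi_j(c)$ maps $[-H,0]^I$ continuously into itself. By Brouwer's theorem it has a fixed point $c$. Then $\max_ic_i=0$, and

$$\theta:=c_i-\Phi_i(c)=\sup_z\big(f_i(z)+c_i-q_z(c)\big)$$

does not depend on $i$.

If $\theta>\varepsilon$, each $i$ has a point $z_i$ with $f_i(z_i)+c_i-\varepsilon>q_{z_i}(c)$. Every $R_i$ then has weight below $1/(2k)$, contrary to Lemma 5. So $\theta\le\varepsilon$, which means that $Q(z)-\varepsilon\le q_z(c)$ for all $z$. The claim follows from the definition of $q_z$. □

*Proof of Lemma 2.* Only finitely many sets occur as the set of $\varepsilon$-optimal actions at $s$ of some $f\in F$. Choose one representative $f_i$ for each. Put $c_i=-v_{f_i}(s)$, and let $z_i$ maximize $f_i$ at $s$. By Lemma 5, for every distribution $w$ on the representatives, some action is $\varepsilon$-optimal with $w$-probability at least $1/(2k)$. The minimax theorem for matrix games yields $\mu_s$. □

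## Appendix B: Details for the Examples

**(a)** Among $m+1$ witnesses for Definition 2, there are two, say $f_i$ and $f_j$, that attain the maximum at their own points through the same feature $l$. Let their parameters be $\theta^i$ and $\theta^j$, named so that $\theta^i_l+c_i\le\theta^j_l+c_j$. Then $f_j(z_i)+c_j\ge f_i(z_i)+c_i$, a contradiction. Functions realizing different branches differ by at least $\varepsilon$ somewhere, so their rounded parameters $\lfloor\theta/\varepsilon\rfloor$ differ. Hence $2^{\dim_\varepsilon}\le J^m$.

**(b)** The witness with the largest offset must lie strictly below $f_0$ at the points of all other witnesses, so there are at most $m$ of them. For the dimension, consider a branch of a tree of depth $n$ and a function $f$ realizing it. For each point on the branch where $f\ne f_0$, record its first position and the value $\lfloor f/\varepsilon\rfloor$. These at most $m$ records determine the branch. Thus $2^n\le(1+nJ)^m$, which gives $n=O(m\log(2mJ))$.

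**(c)** There are $2^{\Omega(m)}$ unit vectors $x_i$ with pairwise inner products below $\frac12$. Take the functions $\langle x_i,\cdot\rangle$, the points $x_i$, and zero offsets.

**(d)** Point indicators witness any rank with zero offsets, and a right turn in a tree leaves only one of them. Interval indicators realize binary search trees of any depth. For their rank, order the witness points increasingly and put $e_i=f_i(z_i)+c_i$. Monotonicity gives $e_{i+1}>e_i+\varepsilon$, while $e_n\le1+c_n\le1+e_1$. Hence $n\le1+1/\varepsilon$.

## References

[1] Alon N, Spencer JH (2016) *The Probabilistic Method*, 4th ed. (Wiley).

[2] Baum EB (1999) Toward a model of intelligence as an economy of agents. *Mach. Learn.* 35(2):155–185.

[3] Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *COLT 2009*.

[4] Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. *COLT 2013*, 122–134.

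[5] Chen X, Li Y, Yannakakis M (2024) Computing a fixed point of contraction maps in polynomial queries. *STOC 2024*. arXiv:2403.19911.

[6] Develin M, Santos F, Sturmfels B (2005) On the rank of a tropical matrix. *Combinatorial and Computational Geometry*, MSRI Publ. 52, 213–242.

[7] Dong S, Van Roy B, Zhou Z (2019) Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[8] Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR 2020*.

[9] Feng Q, Ma T, Zhu R (2024) Satisficing regret minimization in bandits: Constant rate and light-tailed distribution. arXiv:2406.06802.

[10] Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

[11] Gaubert S, Meunier F (2010) Carathéodory, Helly and the others in the max-plus world. *Discrete Comput. Geom.* 43:648–662.

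[12] Ghazi B, Golowich N, Kumar R, Manurangsi P (2021) Sample-efficient proper PAC learning with approximate differential privacy. *STOC 2021*.

[13] Hajiabolhassan H, Ortner R (2026) Online regret bounds for satisficing in MDPs. *Math. Oper. Res.*

[14] Hanneke S, Livni R, Moran S (2021) Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT 2021*.

[15] Hanneke S, Wang K (2025) A complete characterization of learnability for stochastic noisy bandits. *ALT 2025*.

[16] Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* 11:1563–1600.

[17] Jia Z, Li G, Rakhlin A, Sekhari A, Srebro N (2023) When is agnostic reinforcement learning statistically tractable? *NeurIPS 2023*.

[18] Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire RE (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML 2017*.

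[19] Jin C, Liu Q, Miryoosefi S (2021) Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS 2021*.

[20] Kleinberg R, Niculescu-Mizil A, Sharma Y (2010) Regret bounds for sleeping experts and bandits. *Mach. Learn.* 80:245–272.

[21] Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* 2:285–318.

[22] Liu Y, Kolarijani MAS (2024) Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422.

[23] Michel T, Hajiabolhassan H, Ortner R (2023) Regret bounds for satisficing in multi-armed bandit problems. *Transact. Mach. Learn. Res.*

[24] Oesterheld C, Demski A, Conitzer V (2023) A theory of bounded inductive rationality. *TARK 2023*.

[25] Rakhlin A, Sridharan K, Tewari A (2015) Online learning via sequential complexities. *J. Mach. Learn. Res.* 16:155–186.

[26] Weisz G, Amortila P, Szepesvári C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT 2021*. arXiv:2010.01374.

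[27] Wen Z, Van Roy B (2017) Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.* 42(3):762–782.

[28] Zamir G, Zurek M, Chen Y (2026) Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

[29] When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity (2026). arXiv:2612.24588.
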